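# Sharp Propagation of Chaos for Graphs with Interacting Edges via Frozen Systems of Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive networks, noisy gradient descent on matrices and graph diffusion samplers are all described by coupled stochastic differential equations (SDEs) for node features and edge weights. When the number of vertices $N$ is large, a small induced subgraph resembles a sample from a graphon-type mean-field limit. How large may that subgraph be? For classical particle systems, $k$ particles are within relative entropy $k^2/N^2$ of their limit. The sharp answer has not been known for general interactions between edges.

We determine it for drifts computed by smooth mean-aggregation graph networks. The optimal bound is $k^3/N^2$ when only edges evolve, and $\min\{k^4/N^2,k^2/N\}$ when edges and features evolve jointly. The mean-field description therefore holds in total variation for $k\ll N^{2/3}$ and $k\ll N^{1/2}$ respectively, and can fail beyond these scales. Mixtures of graphon models remain accurate for $k\ll N^{2/3}$ in both cases, and in general no such mixture goes further. The underlying estimate needs only Lipschitz drifts, requires no exchangeability, and extends to hypergraphs.

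## 1 Introduction

Many models of evolving graphs attach a diffusion to every vertex and every edge. A typical example is

$$dX_i=\operatorname*{avg}_{j}f(X_i,X_j,A_{ij})\,dt+dW_i,\qquad dA_{ij}=\operatorname*{avg}_{l}g(X_i,X_j,X_l,A_{ij},A_{il},A_{jl})\,dt+dW_{ij}.$$

As $N\to\infty$, such a system approaches a **dissociated** array, in which subgraphs on disjoint vertex sets are independent. This is the network version of propagation of chaos. The largest $k$ for which a $k$-vertex subgraph is statistically indistinguishable from the limit is the **size of chaos**. It is the sample size up to which a graphon model of the network cannot be rejected.

**Gap in Existing Research.** Harchaoui et al. (2022) asked whether diffusions of interacting matrix entries propagate chaos. They proved convergence to a graphon McKean–Vlasov limit, with a rate in cut metric. Work on adaptive networks gives coupling estimates (Zhou, 2025; Fournier & Zhou, 2026). Neither kind of result determines the size of chaos. A direct Girsanov argument gives relative entropy $k^2/N$ and stops at $k\approx\sqrt N$. The sharp theory begun by Lacker (2023) compares particles with a product measure. To our knowledge, it does not cover nonlinear edge interactions or a limit in which edges depend on their endpoints.

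**Problem Studied and Challenges.** We seek the optimal entropy bound for every $k\le N$. The observed subgraph is not autonomous. It perturbs the rest of the graph, which acts back on it, and one hidden vertex may influence all observed edges at once.

Our starting point is Su & Wu (2025), who study the sampling error of graph diffusion models. They treat a graph as a coupled system of SDEs with a graph-network drift, hold one block fixed while the other evolves, and split the growth of relative entropy into blockwise drift errors. We apply this scheme to the observed subgraph and its complement, freezing the *entire trajectory* of the former. We do not rely on any of their theorems.

**Our Contributions and Results.**

1. **Sharp rates.** We prove the bounds $k^3/N^2$ and $\min\{k^4/N^2,k^2/N\}$ as cases of one formula for hypergraphs (Theorem 4.2). Matching lower bounds hold for every $k$ (Theorem 5.1).
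2. **Dissociation without smoothness.** Relative to an explicit $N$-dependent dissociated law, the same bounds hold for Lipschitz, non-exchangeable drifts (Theorem 4.1). Under strong confinement they hold uniformly in time (Corollary 4.6).
3. **The range of graphon modelling.** Graphon mixtures are accurate for $k\ll N^{2/3}$ (Theorem 4.3). In a linear example, every such mixture fails for $k\gg N^{2/3}$ (Theorem 5.2).

## 2 Related Work

**Mean-Field Limits of Evolving Graphs.** Limits of co-evolving vertices and edges were obtained by Bayraktar & Wu (2021), Zhou (2025), Cabrera-Nyst & Poyato (2026) and Fournier & Zhou (2026). The last paper formulates propagation of dissociatedness for noisy weights, and our limit object is of the same type. Harchaoui et al. (2022) and Athreya et al. (2023) treat interacting edges. Their diffusions are reflected at a boundary, whereas ours are unconstrained.

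**Sharp Propagation of Chaos.** Growing marginals were studied by Ben Arous & Zeitouni (1999). Lacker (2023) obtained $k^2/N^2$ for pairwise interactions through the BBGKY hierarchy. Lacker & Le Flem (2023) made this uniform in time, and Arnese & Lacker (2026) treated nonlinear interactions with six bounded derivatives.

The closest work is Lacker, Yeung & Zhou (2024), on pairwise interactions weighted by a matrix. Applied to the line graph, it covers edges that interact in pairs, and its Gaussian analysis already points to the order $k^3/N^2$. Its setwise upper bound, however, has an additional factor of order $1+k^2/N$ in this setting. It does not treat triangle terms, nonlinear aggregation or dissociated limits.

Our proof uses no hierarchy. Freezing is in the spirit of the cavity method (Mézard et al., 1987). Bounding the shift of a conditional mean by mutual information comes from adaptive data analysis (Russo & Zou, 2016; Xu & Raginsky, 2017).

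## 3 Preliminaries and Problem Formulation

**Notation.** Fix a finite set $\mathcal R$ of positive integers, let $s=\min\mathcal R$, and fix $r\in\mathcal R$. A *cell* is a set $a\subset[N]$ with $|a|\in\mathcal R$. For graphs, cells are vertices and edges. A cell is *active* if $|a|\le r$ and *passive* otherwise.

Write $\langle a\rangle$ for the family of cells contained in $a$. A family $S$ is *closed* if $\langle a\rangle\subset S$ for all $a\in S$. Its active part is $S_*$. The family of all cells in $[k]$ is $S_k$, and we abbreviate the subscript $S_k$ to $k$. For vertex sets $a,c$, put

$$K_{ac}=N^{-|c\setminus a|}.$$

The symbol $\lesssim$ hides constants that depend on the fixed model parameters, but not on $N$, $k$ or $S$. Throughout, $r\le k\le N$ and $N$ exceeds a constant of this kind.

### 3.1 Graph Dynamics via a System of SDEs

#### 3.1.1 Finite Process

Each cell has an *input* $\omega_c=(\theta_c,W_c)$, consisting of a static mark and a standard Brownian motion in $\mathbb R^F$. On $[0,T]$ the states solve

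$$Z_a(t)=h_a(\theta_{\langle a\rangle})+\int_0^t b_a(u,\theta,Z(u))\,du+\sigma_aW_a(t).\tag{1}$$

Active cells have $\sigma_a=1$. Passive cells have $\sigma_a\in[0,1]$, and their drift depends only on the marks and states in $\langle a\rangle$.

**Assumption 3.1.** All marks and Brownian motions are independent. Marks lie in standard Borel spaces with measurable metrics $d$. For an independent copy $\theta'_c$, we have $\mathbb E\exp(d(\theta_c,\theta_c')^2/D^2)\le2$.

**Assumption 3.2.** The coefficients are measurable, $b_a(\cdot,\theta,z)$ is bounded for each $(\theta,z)$, and

$$|h_a(\theta)-h_a(\theta')|\le L\sum_{c\subset a}d(\theta_c,\theta'_c),$$

$$|b_a(t,\theta,z)-b_a(t,\theta',z')|\le L\sum_cK_{ac}\big(d(\theta_c,\theta_c')+|z_c-z_c'|\big).$$

Thus each vertex of $c$ outside $a$ reduces the influence of $c$ on $a$ by a factor $N$. With the discrete metric on marks, any bounded measurable $h_a$ is allowed. In particular, the initial graph may be drawn from any graphon.

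We regard $Z_a$ as a *marked path* $(\theta_a,Z_a(\cdot))$ and write the drift as $b_a(t,Z)$. For marked paths, including inputs, set

$$\delta_t\big((\theta,z),(\theta',z')\big)=d(\theta,\theta')+\sup_{u\le t}|z(u)-z'(u)|.$$

For families of marked paths, $\delta_t$ is summed over the cells. Let $P_S$ be the law of $Z_S$.

#### 3.1.2 Frozen Process

Let $S$ be closed, let $x$ be a family of marked paths on $S$, and let $\omega$ be the inputs off $S$. Define $Y^S(x,\omega)$ to equal $x$ on $S$ and to solve (1) off $S$. The noise is additive, so this solution exists and is unique for every $(x,\omega)$. Put

$$b_a^S(t,x,\omega)=b_a(t,Y^S(x,\omega)),\qquad G_a^S(t,x)=\mathbb E\,b_a^S(t,x,\omega).$$

By uniqueness, freezing further cells at their own trajectories leaves a solution unchanged. In particular, $Z=Y^S(Z_S,\omega)$.

The *cavity field* of $a$ is $\beta_a=G_a^{\langle a\rangle}$. Let $Q_S$ be the law on $S$ obtained by replacing each drift in (1) with $\beta_a(t,Z_{\langle a\rangle})$. In that system $Z_a$ is a function of the inputs in $\langle a\rangle$, so the array is dissociated.

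#### 3.1.3 Limit Process

A *network* assigns a vector $\varphi(t,z;J)$ to each tuple $J$ of distinct vertices of a fixed length. It is built by finitely many of the following operations.

- **Read:** $\varphi(J)=z_c$, where the cell $c$ is the set of entries of $J$.
- **Combine:** $\varphi(J)=g(t,\psi_1(J_1),\dots,\psi_p(J_p))$. Here the $J_i$ are prescribed, possibly reordered, subtuples of $J$. The function $g$ and its spatial gradient are Lipschitz in space uniformly in $t$, and $g(t,0)$ is bounded.
- **Aggregate:** $\varphi(J)=(N-|J|)^{-1}\sum_{l\notin J}\psi(J,l)$.

This class contains multilayer message passing with smooth Lipschitz activations. It also contains rooted subgraph densities of $\tanh A$, such as triangle terms.

**Assumption 3.3.** The mark laws, $h_a$ and $\sigma_a$ do not depend on $N$ and respect relabelling of vertices. The drift $b_a$ is the average of a fixed network $\varphi_{|a|}$ over all orderings of $a$. Networks of passive cells do not aggregate.

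The McKean–Vlasov limit $\bar Z$ has vertex set $\mathbb N$. It solves (1) with each aggregation replaced by the conditional expectation of $\psi(J,l)$ given the inputs of the cells in $J$, for a fresh vertex $l$. Appendix A constructs this limit. Its law on $S_k$ is $\bar P_k$.

### 3.2 Graph Evolution Paradigms

The following three cases parallel the generation paradigms of Su & Wu (2025).

**I. Feature Dynamics.** Here $\mathcal R=\{1,2\}$ and $r=1$. Each edge is fixed or adapts only to its own endpoints.

**II. Structure Dynamics.** Here $\mathcal R=\{2\}$, and edges interact with other edges. In Theorem 4.1, deterministic node features may enter through the dependence of $b_a$ on $a$.

**III. Joint Dynamics.** Here $\mathcal R=\{1,2\}$ and $r=2$. Both vertices and edges aggregate over the graph.

## 4 Main Results

### 4.1 Convergence Results

Define

$$\kappa(S)=\max_{a\in S_*}\sum_{c\in S\setminus\langle a\rangle}K_{ac}+\max_{c\notin S}\sum_{a\in S_*}K_{ac},\qquad \varepsilon_{k,N}=\min\Big\{\frac{k^{2r-s+1}}{N^2},\frac{k^r}{N}\Big\}.$$

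An empty maximum is zero.

**Theorem 4.1 (Dissociation Bound for Lipschitz Drifts).** *Under Assumptions 3.1 and 3.2, every closed family $S$ satisfies*

$$\mathrm{KL}(P_S\|Q_S)\lesssim\frac{|S_*|}{N}\min\{1,\kappa(S)\}.$$

*In particular, $\mathrm{KL}(P_k\|Q_k)\lesssim\varepsilon_{k,N}$. The constants depend only on $\mathcal R,F,L,D,T$.*

**Theorem 4.2 (Convergence Bound to the Mean-Field Limit).** *Under Assumptions 3.1–3.3,*

$$\mathrm{KL}(P_k\|\bar P_k)\lesssim\varepsilon_{k,N}.$$

A *graphon mixture* is the restriction to $[k]$ of an exchangeable array on $\mathbb N$. The name is justified by the Aldous–Hoover theorem (see Diaconis & Janson, 2008).

**Theorem 4.3 (Approximation by Graphon Mixtures).** *Consider any of paradigms I–III under Assumptions 3.1 and 3.2. Suppose the input laws and coefficients respect relabelling of vertices. For every $2\le k\le N$, some graphon mixture $M_k$ satisfies*

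$$\mathrm{KL}(P_k\|M_k)\lesssim k^3/N^2.$$

The proofs are in Appendix C.

### 4.2 Discussion and Insights

**Source of the Rate.** The bound in Theorem 4.1 is a product of two quantities. The observed trajectories carry $O(|S_*|/N)$ nats of information about the hidden inputs. Each nat can shift the conditional mean of the observed drifts by only $O(\kappa(S))$ in squared norm. The direct Girsanov bound misses the second factor.

**Connection with Graph Structure.** Pinsker's inequality gives the following ranges. All entries are optimal by Theorem 5.1.

| Paradigm | $\mathrm{KL}(P_k\Vert\bar P_k)$ | Total variation vanishes for |
|---|---|---|
| I. Features | $k^2/N^2$ | $k\ll N$ |
| II. Structure | $k^3/N^2$ | $k\ll N^{2/3}$ |
| III. Joint | $\min\{k^4/N^2,\ k^2/N\}$ | $k\ll N^{1/2}$ |

The first row is the familiar particle rate. In the second, a hidden edge acts with strength $1/N$ on about $k$ observed edges. In the third, a hidden vertex acts with that strength on all of them.

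Conditioning on the hidden vertex inputs removes the last effect, which explains Theorem 4.3. For comparison, exchangeability alone gives a graphon mixture within total variation $k^2/N$, by sampling vertices with replacement.

**Remark 4.4.** In paradigm II, a set $S$ of $m$ edges with maximum degree $\Delta$ has $\kappa(S)\lesssim\Delta/N+m/N^2\lesssim\Delta/N$. Its edges are therefore within entropy $O(m\Delta/N^2)$ of being independent. This tends to zero even for spanning subgraphs, provided $\Delta\ll\sqrt N$.

**Remark 4.5.** Arnese & Lacker (2026, Example 2.10) show that the rate $k^2/N^2$ to the limit can fail for drifts that are only $W_1$-Lipschitz in the empirical measure. Theorem 4.1 with $\mathcal R=\{1\}$ shows that the particles are nevertheless within $O(k^2/N^2)$ of a product law. The failure comes from a bias in the one-particle law.

**Time Horizon.** Let $C_0$ be the constant of Lemma B.1.

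**Corollary 4.6.** *Suppose there are no passive cells and Assumptions 3.1 and 3.2 hold for all $t\ge0$. Add $-\lambda Z_a$ to each drift, where $\lambda\ge1+2C_0L$. For every $t$ there is an array $\tilde Z^{\,t}$, with $\tilde Z^{\,t}_a$ a function of the inputs in $\langle a\rangle$, such that*

$$\mathrm{KL}\big(\mathrm{Law}(Z_S(t))\,\|\,\mathrm{Law}(\tilde Z^{\,t}_S)\big)\lesssim\frac{|S|}{N}\min\{1,\kappa(S)\}$$

*for all closed $S$. The constant does not depend on $t$.*

## 5 Study of Solvable Models

We use Gaussian models to answer three questions.

Q1: Can the rate $\varepsilon_{k,N}$ be improved?

Q2: Can another dissociated law pass the scale $\sqrt N$ in paradigm III?

Q3: Can a graphon mixture pass the scale $N^{2/3}$?

**Setup.** Take $F=1$, $\sigma_a=1$, no marks and $Z(0)=0$. Define

$$M_{ac}=\frac{\mathbf 1\{|a|=r,\ |c|=s,\ |c\setminus a|=1\}}{N-r}.$$

The *attractive* model has drift $MZ$, and the *repulsive* model has drift $-MZ$. Both are networks. Their limit consists of independent Brownian motions, because a fresh cell has conditional mean zero.

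**Results.** All three answers are negative.

**Theorem 5.1.** *In the attractive model:*

1. *$\mathrm{KL}(P_k\|\bar P_k)\gtrsim\varepsilon_{k,N}$.*
2. *$\mathrm{TV}(P_k,\bar P_k)\to1$ whenever $k^{2r-s+1}/N^2\to\infty$.*
3. *If $s=1$ and $k\ge2r$, every dissociated law $Q$ has $\mathrm{KL}(P_k\|Q)\gtrsim\min\{1,k^{2r}/N^2\}$.*

**Theorem 5.2.** *In the repulsive model with $\mathcal R=\{2\}$ and $T=1/4$, every graphon mixture $Q$ satisfies*

$$\mathrm{TV}(P_k,Q)\ge1-C\,(N^2/k^3)^{1/4},$$

*where $C$ is an absolute constant.*

Adding independent Brownian vertices makes this an example in paradigm III as well. Both theorems are proved in Appendix D.

## 6 Concluding Discussions

Interactions between edges reduce the size of chaos from $N$ to $N^{2/3}$. Feedback from random vertices onto distant edges reduces it to $N^{1/2}$. A mixture of graphon models absorbs the second effect but, in general, not the first.

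### 6.1 Future Works

**Other Noise Models.** Our proofs use additive Brownian noise on active cells. Reflected diffusions and binary edges that flip at random times are not covered.

**Other Scalings.** Assumption 3.2 describes dense mean aggregation. Sparse graphs and aggregation normalized by $N^{-1/2}$ would need different influence estimates.

## A Problem Formulation Discussion

### A.1 Networks Satisfy the Influence Bound

Every network obeys

$$|\varphi(t,z;J)-\varphi(t,z';J)|\lesssim\sum_cK_{Jc}|z_c-z'_c|.\tag{2}$$

This is clear for reading. Combining preserves (2) because $K_{J_ic}\le K_{Jc}$. For aggregation, $K_{J\cup\{l\},c}$ equals $NK_{Jc}$ for at most $|c|$ values of $l$, and equals $K_{Jc}$ otherwise. Its average over $l$ is therefore $\lesssim K_{Jc}$.

### A.2 Construction of the Limit

We construct the limit together with its frozen versions. Let $I$ be empty or a cell, and fix marked paths $x$ on $\langle I\rangle$. For finite $J\subset\mathbb N$, put

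$$\mathcal G_J=\sigma(\omega_c:\ c\subset J,\ c\not\subset I).$$

Consider families $(\bar Y_c)$ of continuous processes with the following properties:

- $\bar Y=x$ on $\langle I\rangle$;
- $\bar Y_c$ is $\mathcal G_c$-measurable and $\mathbb E\sup_t|\bar Y_c(t)|^2<\infty$;
- the family is equivariant under permutations fixing $I$ pointwise.

There are only finitely many orbits of cells under these permutations.

For such a family, define $\bar\varphi(J)$ by the network recursion, with aggregation replaced by

$$\bar\varphi(J)=\mathbb E[\bar\psi(J,l)\mid\mathcal G_J],\qquad l\notin I\cup J.$$

By equivariance, the choice of $l$ is immaterial. By induction, $\bar\varphi(t;J)$ is $\mathcal G_J$-measurable, and it is Lipschitz in $L^2$ with respect to $\sup_c\|\bar Y_c(t)\|_2$. Picard iteration therefore gives a unique such family solving (1) off $\langle I\rangle$ with the drifts $\bar b_c$. For $I=\emptyset$, this family is $\bar Z$.

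For $I=a$, the $\sigma$-field $\mathcal G_a$ is trivial, so $B_a(t,x):=\bar b_a(t)$ is deterministic. Gronwall's inequality gives

$$|B_a(t,x)-B_a(t,x')|\lesssim\delta_t(x,x'),\qquad \|\bar\varphi(t;J)\|_2\lesssim1+|x|.\tag{3}$$

Here $|x|$ is the $\delta_T$-distance from zero paths with fixed reference marks.

Now fix the inputs in $\langle a\rangle$ in the unfrozen limit. By Fubini's theorem, for almost every value of these inputs, the remaining family solves the frozen equations with $x=\bar Z_{\langle a\rangle}$. By uniqueness, $\bar Z$ solves (1) with drifts $B_a(t,\bar Z_{\langle a\rangle})$. For passive cells, $B_a=\beta_a=b_a$.

## B Useful Lemmas

Lemmas B.1–B.8 use only Assumptions 3.1 and 3.2. Their proofs remain valid if the inputs of some cells outside $S$ are replaced by deterministic values.

**Lemma B.1.** *Let $J$ be a vertex set of bounded size, and let $c$ be a cell or the empty set. Then $\sum_eK_{Je}K_{ec}\lesssim K_{Jc}$, where $e$ ranges over cells. In particular, the matrix $K$ on cells has row sums at most $C_0$ and satisfies $K^2\le C_0K$ entrywise, for some $C_0=C_0(\mathcal R)$.*

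*Proof.* Classify $e$ by $e_0=e\cap(J\cup c)$ and $j=|e\setminus(J\cup c)|$. There are boundedly many classes, each with at most $N^j$ members. Each member contributes $N^{-j-|e_0\setminus J|-|c\setminus e_0|}$. Finally, $|e_0\setminus J|+|c\setminus e_0|\ge|c\setminus J|$. ∎

We will often use the following consequence. If no cell of a family $R$ is contained in $J$, then

$$\sum_{c\in R}K_{Jc}^2\le\frac1N\sum_{c\in R}K_{Jc}\lesssim\frac1N.\tag{4}$$

**Lemma B.2.** *Let $Y=Y^S(x,\omega)$ and $Y'=Y^S(x',\omega')$. Put $p_c=\delta_t(x_c,x_c')$ for $c\in S$, and $p_c=\delta_t(\omega_c,\omega_c')$ otherwise. Then every cell $a$ satisfies*

$$\delta_t(Y_a,Y_a')+|b_a(t,Y)-b_a(t,Y')|\lesssim(Kp)_a.$$

*Proof.* For $u\le t$, the vector $q_a(u)=\delta_u(Y_a,Y'_a)$ satisfies $q(u)\le CKp+L\int_0^uKq$. Iterating and using $K^2\le C_0K$ gives $q(t)\le Ce^{LC_0T}Kp$. Assumption 3.2 and Lemma B.1 then bound the drift. ∎

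In particular, $\beta_a(t,\cdot)$ is Lipschitz for $\delta_t$, so $Q_S$ is well defined.

The next lemma is Kontorovich's (2014) inequality together with its standard dual form.

**Lemma B.3.** *Let $\mu$ be the law of a family of inputs.*

1. *If $|f(\omega)-f(\omega')|\le\sum_c\ell_c\,\delta_T(\omega_c,\omega_c')$, then $\log\mathbb Ee^{f-\mathbb Ef}\lesssim\sum_c\ell_c^2$ and $\operatorname{Var}f\lesssim\sum_c\ell_c^2$.*
2. *If a vector-valued $f$ satisfies $\log\mathbb Ee^{\langle\xi,f-\mathbb Ef\rangle}\le v|\xi|^2$ for all $\xi$, then $|\mathbb E_\nu f-\mathbb E_\mu f|^2\le4v\,\mathrm{KL}(\nu\|\mu)$.*

*Proof.* For independent copies, $\delta=\delta_T(\omega_c,\omega_c')$ satisfies $\mathbb Ee^{\delta^2/D_1^2}\le2$ for some $D_1=D_1(D,F,T)$. Hence $\mathbb E\delta^{2n}\le2\,n!\,D_1^{2n}$, and so $\mathbb E\cosh(\ell\delta)\le e^{D_1^2\ell^2}$.

Reveal the inputs one at a time. By Jensen's inequality and symmetrization, the conditional exponential moment of the martingale increment at $c$ is at most $\mathbb E\cosh(\ell_c\delta)$. Multiplying these bounds proves the first claim. Applying it to $\epsilon f$ and letting $\epsilon\to0$ gives the variance bound.

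For part 2, the Donsker–Varadhan inequality gives $\langle\xi,\mathbb E_\nu f-\mathbb E_\mu f\rangle\le\mathrm{KL}(\nu\|\mu)+v|\xi|^2$. Optimize over $\xi$. ∎

**Lemma B.4.** *Let $R$ be a family of cells disjoint from $\langle a\rangle$. Obtain $Z'$ from $Z$ by independently resampling the inputs in $R$. Then*

$$\mathbb E\,\delta_T(Z_{\langle a\rangle},Z'_{\langle a\rangle})^2\lesssim\frac1N\sum_{c\in R}K_{ac}\lesssim\frac1N.$$

*Proof.* For $e\subset a$, the marks, initial values and noises agree. Thus $Z_e-Z'_e=\int(b_e(u,Z)-b_e(u,Z'))\,du$. Given the inputs off $R$, the two drifts are independent and identically distributed. By Lemmas B.2 and B.3, their conditional variance is $\lesssim\sum_{c\in R}K_{ec}^2\le\sum_{c\in R}K_{ac}^2$. Apply Cauchy–Schwarz in time and (4). ∎

The next lemma is the classical entropy bound of Föllmer (see Lehec, 2013), combined with the innovation theorem.

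**Lemma B.5.** *Let $W$ be a Brownian motion in a filtration for which $\Gamma$ is measurable at time zero. Let $v$ be progressively measurable with $\mathbb E\int_0^T|v_t|^2dt<\infty$. Let $B(t,\Gamma,\cdot)$ be nonanticipative, locally bounded and Lipschitz. Suppose*

$$dV=(B(t,\Gamma,V)+v_t)\,dt+dW,\qquad d\bar V=B(t,\Gamma,\bar V)\,dt+dW,$$

*and that $V_0=\bar V_0$ is a function of $\Gamma$. Then*

$$\mathrm{KL}\big(\mathrm{Law}(\Gamma,V)\,\|\,\mathrm{Law}(\Gamma,\bar V)\big)\le\frac12\int_0^T\mathbb E\big|\mathbb E[v_t\mid\Gamma,V_{[0,t]}]\big|^2dt.$$

*Proof.* Let $\hat v_t$ be the conditional expectation. By Lévy's characterization, $\hat W=W+\int(v-\hat v)$ is a Brownian motion in the filtration of $(\Gamma,V)$.

If $\int|\hat v|^2$ is bounded, Girsanov's theorem and data processing bound the entropy of $(\Gamma,\hat W+\int\hat v)$ relative to $(\Gamma,W)$ by $\frac12\mathbb E\int|\hat v|^2$. Stopping and lower semicontinuity extend this to the general case. The same pathwise solution map sends these two pairs to $(\Gamma,V)$ and $(\Gamma,\bar V)$, so data processing finishes the proof. ∎

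**Lemma B.6.** *For every cell $a$ and $t\le T$,*

$$\mathbb E|b_a(t,Z)-\beta_a(t,Z_{\langle a\rangle})|^2\lesssim1/N.$$

*Proof.* Let $\omega$ be the inputs off $\langle a\rangle$, and put $X=Z_{\langle a\rangle}$. The difference equals $b_a^{\langle a\rangle}(t,X,\omega)-\beta_a(t,X)$.

Let $X'$ be the trajectory on $\langle a\rangle$ after $\omega$ is resampled. By Lemmas B.2 and B.4, replacing $X$ with $X'$ changes the difference by $O(N^{-1/2})$ in $L^2$. Since $X'$ is independent of $\omega$, the new difference is centered given $X'$. Its conditional variance is $O(1/N)$ by Lemmas B.2 and B.3 and (4). ∎

**Lemma B.7.** *Let $S$ be closed, let $a\in S$, and put $w_a=\sum_{c\in S\setminus\langle a\rangle}K_{ac}$. Then*

$$\mathbb E|G_a^S(t,Z_S)-\beta_a(t,Z_{\langle a\rangle})|^2\lesssim w_a/N.$$

*Proof.* Split the inputs into $\alpha$ on $\langle a\rangle$, $\eta$ on $S\setminus\langle a\rangle$, and $\omega$ off $S$. Let $\eta',\omega'$ be independent copies. Define

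$$X'=Z_{\langle a\rangle}(\alpha,\eta',\omega),\qquad \tilde Z=Z(\alpha,\eta,\omega'),\qquad \tilde Y=Y^{\langle a\rangle}\big(X',(\eta,\omega')\big),$$

and let $\mathcal H=\sigma(\alpha,\eta',\omega)$. We compare, in order,

$$G_a^S(t,Z_S),\qquad \mathbb E[G_a^S(t,Z_S)\mid\mathcal H],\qquad \beta_a(t,X'),\qquad \beta_a(t,Z_{\langle a\rangle}).$$

*First pair.* By Lemmas B.1 and B.2, $G_a^S(t,Z_S)$ is Lipschitz in $\eta_c$ with constant $\lesssim(K^2)_{ac}\lesssim K_{ac}$. By Lemma B.3 and (4), its variance given $\mathcal H$ is $\lesssim w_a/N$.

*Last pair.* By Lemma B.4, $\mathbb E\,\delta_T(X',Z_{\langle a\rangle})^2\lesssim w_a/N$, and $\beta_a$ is Lipschitz.

*Middle pair.* The inputs $(\eta,\omega')$ are independent of $\mathcal H$, and $\tilde Y=Y^S(\tilde Y_S,\omega')$. Hence

$$\beta_a(t,X')=\mathbb E[b_a^S(t,\tilde Y_S,\omega')\mid\mathcal H],\qquad \mathbb E[G_a^S(t,Z_S)\mid\mathcal H]=\mathbb E[b_a^S(t,Z_S,\omega')\mid\mathcal H].$$

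By Lemma B.2, their $L^2$ distance is $\lesssim\sum_{c\in S}K_{ac}\|\delta_T(Z_c,\tilde Y_c)\|_2$.

For $c\subset a$ we have $\tilde Y_c=X'_c$, so these terms contribute $O(\sqrt{w_a/N})$. For the other $c\in S$, note that $\tilde Z=Y^{\langle a\rangle}(\tilde Z_{\langle a\rangle},(\eta,\omega'))$. Lemma B.2 and the triangle inequality give

$$\delta_T(Z_c,\tilde Y_c)\lesssim\delta_T(Z_c,\tilde Z_c)+\delta_T(\tilde Z_{\langle a\rangle},Z_{\langle a\rangle})+\delta_T(Z_{\langle a\rangle},X').$$

Since $S$ is closed, Lemma B.4 bounds each term by $O(N^{-1/2})$ in $L^2$. These cells therefore contribute $O(w_aN^{-1/2})$. This is $O(\sqrt{w_a/N})$ because $w_a\le C_0$. ∎

**Lemma B.8 (Decomposition).** *Let $B_a(t,x_{\langle a\rangle})$ be locally bounded fields that are uniformly Lipschitz for $\delta_t$, with $B_a=b_a$ on passive cells. Let $Q_S^B$ be the law of (1) with these drifts on a closed family $S$. Then*

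$$\mathrm{KL}(P_S\|Q_S^B)\lesssim\frac{|S_*|}N\min\{1,\kappa(S)\}+\sum_{a\in S_*}\int_0^T\mathbb E\big|(\beta_a-B_a)(t,Z_{\langle a\rangle})\big|^2dt.$$

*Cells with deterministic inputs may be omitted from the second maximum in $\kappa(S)$.*

*Proof.* Let $\gamma$ consist of the marks in $S$ and the noises of the passive cells in $S$. Let $V$ be the active paths in $S$, and let $\omega\sim\mu$ be the inputs off $S$. The passive paths in $S$ are the same nonanticipative Lipschitz functionals of $(\gamma,V)$ in all the systems considered. It therefore suffices to compare laws of $(\gamma,V)$.

Put $\mathcal O_t=\sigma(\gamma,V_{[0,t]})$, and let $\nu_t$ be the conditional law of $\omega$ given $\mathcal O_t$. Below, $b,G^S,\beta,B$ denote vectors indexed by $S_*$.

*Step 1: information about the hidden inputs.* Apply Lemma B.5 with $\Gamma=(\gamma,\omega)$ and reference drift $\beta$. In the reference system, $\omega$ is independent of $(\gamma,\bar V)$. Mutual information is at most the entropy relative to any product law. Jensen's inequality and Lemma B.6 thus give

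$$\mathbb E\,\mathrm{KL}(\nu_t\|\mu)\le I(\omega;\gamma,V)\le\frac12\int_0^T\mathbb E|b-\beta|^2du\lesssim\frac{|S_*|}N.\tag{5}$$

*Step 2: concentration with the trajectory frozen.* Fix $x$ and a vector $\xi$. By Lemma B.2, $\langle\xi,b^S(t,x,\omega)\rangle$ is Lipschitz in $\omega_c$ with constant $\ell_c\lesssim\sum_{a\in S_*}|\xi_a|K_{ac}$. By Cauchy–Schwarz,

$$\sum_{c\notin S}\ell_c^2\lesssim\sum_{c\notin S}\Big(\sum_{a\in S_*}K_{ac}\Big)\Big(\sum_{a\in S_*}|\xi_a|^2K_{ac}\Big)\le C_0\,\kappa(S)|\xi|^2.$$

Only cells with random inputs need to be counted here. By Lemma B.3, for every $x$ and every $\nu$,

$$\Big|\int b^S(t,x,\omega)\,\nu(d\omega)-G^S(t,x)\Big|^2\lesssim\kappa(S)\,\mathrm{KL}(\nu\|\mu).$$

Now $b(t,Z)=b^S(t,Z_S,\omega)$, and $Z_S$ up to time $t$ is $\mathcal O_t$-measurable. We may therefore take $x=Z_S$ and $\nu=\nu_t$. Averaging and using (5) gives

$$\mathbb E\big|\mathbb E[b(t,Z)\mid\mathcal O_t]-G^S(t,Z_S)\big|^2\lesssim\frac{|S_*|\,\kappa(S)}N.\tag{6}$$

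*Step 3: entropy of the observed block.* Apply Lemma B.5 with $\Gamma=\gamma$ and reference drift $B$. Split

$$\mathbb E[b\mid\mathcal O_t]-B=\big(\mathbb E[b\mid\mathcal O_t]-G^S\big)+\big(G^S-\beta\big)+\big(\beta-B\big).$$

By (6) and Lemma B.7, the first two terms have mean square $\lesssim|S_*|\kappa(S)/N$. Their sum equals $\mathbb E[b-\beta\mid\mathcal O_t]$, which also has mean square $\lesssim|S_*|/N$ by Lemma B.6. Take the smaller bound. ∎

**Lemma B.9.** *Under Assumptions 3.1–3.3, the limit field of Appendix A.2 satisfies*

$$|\beta_a(t,x)-B_a(t,x)|\lesssim(1+|x|)/N.$$

*Proof.* Let $Y=Y^{\langle a\rangle}(x,\omega)$. Take $\bar Y$ and $\mathcal G_J$ from Appendix A.2, with $I=a$ and the same inputs. Define

$$\hat\varphi(J)=\mathbb E[\varphi(t,Y(t);J)\mid\mathcal G_J],\qquad E(t)=\max_{c\subset[N]}\big\|\mathbb E[Y_c(t)\mid\mathcal G_c]-\bar Y_c(t)\big\|_2.$$

By (2) and Lemmas B.1 and B.2, $\varphi(J)$ is Lipschitz in $\omega_c$ with constant $\lesssim K_{Jc}$. For $J'\supset J$ of bounded size, Lemma B.3 gives

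$$\operatorname{Var}(\varphi(J)\mid\mathcal G_{J'})\lesssim\frac1N\ \text{ a.s.},\qquad \big\|\mathbb E[\varphi(J)\mid\mathcal G_{J'}]-\hat\varphi(J)\big\|_2\lesssim\frac1N.\tag{7}$$

The first bound uses (4). For the second, $\mathcal G_{J'}$ reveals boundedly many additional inputs, each with Lipschitz constant $O(1/N)$.

We show by induction on the network that

$$\|\hat\varphi(J)-\bar\varphi(J)\|_2\lesssim E(t)+(1+|x|)/N.\tag{8}$$

*Read.* This is the definition of $E(t)$.

*Combine.* Write $\Psi=(\psi_i(J_i))_i$. Taylor's theorem and the first bound in (7) give $\mathbb E[g(\Psi)\mid\mathcal G_J]=g(\mathbb E[\Psi\mid\mathcal G_J])+O(1/N)$. The second bound lets us replace the arguments by $\hat\psi_i(J_i)$ at cost $O(1/N)$ in $L^2$. Now use the induction hypothesis and the Lipschitz property of $g$.

*Aggregate.* Here $\hat\varphi(J)$ is the average over $l\notin J$ of $\mathbb E[\hat\psi(J,l)\mid\mathcal G_J]$. Replace $\hat\psi$ by $\bar\psi$ using the induction hypothesis. Every term with $l\notin a$ then equals $\bar\varphi(J)$. By (3), the remaining terms, at most $|a|$ in number, cause an error $O((1+|x|)/N)$. This proves (8).

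For an unfrozen cell, $\mathbb E[Y_c(t)\mid\mathcal G_c]-\bar Y_c(t)=\int_0^t(\hat b_c-\bar b_c)\,du$. Thus (8) and Gronwall's inequality give $E(t)\lesssim(1+|x|)/N$. Finally, $\hat b_a=\beta_a$ and $\bar b_a=B_a$, so (8) proves the lemma. ∎

## C Proof of Main Results

### C.1 Proof of Theorem 4.1

The general bound is Lemma B.8 with $B=\beta$.

For $S=S_k$ we have $|S_*|\lesssim k^r$. Given $a$, there are $O(k^i)$ cells $c\subset[k]$ with $|c\setminus a|=i$. The first maximum in $\kappa(S_k)$ is therefore $O(k/N)$.

Next fix $c\not\subset[k]$. Every $a\subset[k]$ has $|c\setminus a|\ge1$. The number of active $a\subset[k]$ with $|c\setminus a|=i$ is $O(k^{r-|c|+i})$, which is $O(k^{r-s+i})$. Hence

$$\kappa(S_k)\lesssim\frac kN+k^{r-s}\sum_{i=1}^{\max\mathcal R}\Big(\frac kN\Big)^i\lesssim\frac{k^{r-s+1}}N.$$

This gives the bound $\varepsilon_{k,N}$. ∎

### C.2 Proof of Theorem 4.2

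By Appendix A.2, $\bar P_k=Q_k^B$ for the limit field $B$. Linear growth, the row-sum bound for $K$ and Gronwall's inequality give $\mathbb E|Z_{\langle a\rangle}|^2\lesssim1$. By Lemma B.9, the last term in Lemma B.8 is $O(k^r/N^2)$, which is $O(\varepsilon_{k,N})$. The first term was bounded in C.1. ∎

### C.3 Proof of Theorem 4.3

In paradigms I and II, the cavity fields are equivariant. They therefore define an exchangeable array on $\mathbb N$, and Theorem 4.1 applies with $M_k=Q_k$.

In paradigm III, let $\zeta$ be the inputs of the vertex cells outside $[k]$. Condition on $\zeta$. Let $P_k^\zeta$ be the conditional law, and let $Q_k^\zeta$ be the law built from the conditional cavity fields.

The only random inputs off $S_k$ now belong to edges. For such an edge $c$,

$$\sum_{a\subset[k]}K_{ac}\lesssim k/N+k^2/N^2\lesssim k/N.$$

Lemma B.8 gives $\mathrm{KL}(P_k^\zeta\|Q_k^\zeta)\lesssim k^3/N^2$, uniformly in $\zeta$.

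The conditional system is invariant under permutations of $[k]$. Its cavity fields on $S_k$ thus consist of one vertex functional and one symmetric edge functional. Using these on $\mathbb N$, with i.i.d. inputs for each cell size, extends $Q_k^\zeta$ to an exchangeable array. So $M_k=\mathbb E\,Q_k^\zeta$ is a graphon mixture. Joint convexity of relative entropy completes the proof. ∎

### C.4 Proof of Corollary 4.6

For $t\le1$, use Theorem 4.1. Otherwise put $t_0=t-1$. We treat the past as a mark and absorb the dependence of the state at time $t_0$ into the drift. The second step adapts coupling by change of measure (Arnaudon et al., 2006).

*The past as a mark.* Let $U_c(u)=\int_0^ue^{-\lambda(u-v)}dW_c(v)$. Give the new mark $\tilde\theta_c=(\theta_c,U_c|_{[0,t_0]})$ the metric

$$p_c=d(\theta_c,\theta'_c)+\sup_{u\le t_0}e^{-(t_0-u)}|U_c(u)-U_c'(u)|.$$

The suprema of $U_c$ over unit intervals have uniformly bounded sub-Gaussian norms. Summing them with weights $e^{-n}$ verifies Assumption 3.1 uniformly in $t_0$.

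For $u\le t_0$, variation of constants gives

$$Z_a(u)=e^{-\lambda u}h_a+\int_0^ue^{-\lambda(u-v)}b_a(v,Z)\,dv+U_a(u).$$

For two sets of marks, put $q_a=\sup_{u\le t_0}e^{-(t_0-u)}|Z_a(u)-Z'_a(u)|$. Then

$$q\le CKp+\frac L{\lambda-1}Kq\le CKp+\frac1{2C_0}Kq.$$

Iteration gives $q\lesssim Kp$. Thus $Z_a(t_0)$ is Lipschitz in $\tilde\theta_c$ with constant $\lesssim K_{ac}$, uniformly in $t_0$. The same holds for

$$\tilde h_a=\mathbb E[Z_a(t_0)\mid\tilde\theta_{\langle a\rangle}]\qquad\text{and}\qquad \rho_a=Z_a(t_0)-\tilde h_a.$$

*The shifted process.* For $\tau\in[0,1]$, set $V(\tau)=Z(t_0+\tau)-(1-\tau)\rho$. Then $V(0)=\tilde h$ and $V(1)=Z(t)$. With $f_a=b_a-\lambda z_a$, the process $V$ solves (1) with drift

$$f_a\big(t_0+\tau,\theta,V+(1-\tau)\rho(\tilde\theta)\big)+\rho_a(\tilde\theta).$$

Its noise is $W(t_0+\tau)-W(t_0)$, which is independent of $\tilde\theta$. By Lemma B.1, this drift satisfies Assumption 3.2 uniformly in $t_0$. Apply Theorem 4.1 on $[0,1]$ and project to time $1$. ∎

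## D Additional Results

### D.1 Proof of Theorem 5.1

Observe $Z_a(T)/\sqrt T$ for the $r$-subsets $a$ of $[k]$. Under $\bar P_k$, this vector is standard Gaussian. Under $P_k$, it is centered Gaussian with covariance $I+\Lambda$, the corresponding block of $T^{-1}\int_0^Te^{tM}e^{tM^\top}dt$.

*Entries of $\Lambda$.* Since $M$ is nonnegative, $\Lambda\ge(T^2/3)MM^\top$ entrywise. Suppose $|a\cap b|\ge s-1$, and fix an $(s-1)$-set $J\subset a\cap b$. The cells $J\cup\{l\}$ with $l\notin a\cup b$ give $(MM^\top)_{ab}\gtrsim1/N$. There are $\gtrsim k^{2r-s+1}$ such ordered pairs, so

$$\|\Lambda\|_{\mathrm F}^2\gtrsim k^{2r-s+1}/N^2.$$

*Norm of $\Lambda$.* The row sums of $M$ are bounded, and $\sum_{b\subset[k]}M_{bc}\lesssim k^{r-s+1}/N$ for every $c$. If $r>s$, then $M^2=0$ and $\Lambda$ is a block of $(T^2/3)MM^\top$. If $r=s$, then $M$ is symmetric and $\Lambda$ is a block of $\sum_{n\ge1}(2TM)^n/(n+1)!$. In both cases, summing rows gives

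$$\|\Lambda\|_{\mathrm{op}}\lesssim k^{r-s+1}/N.$$

*Part 1.* Let $\lambda_i>-1$ be the eigenvalues of $\Lambda$. Then

$$\mathrm{KL}(P_k\|\bar P_k)\ge\frac12\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\ge\frac{\|\Lambda\|_{\mathrm F}^2}{4(1+\|\Lambda\|_{\mathrm{op}})}\gtrsim\varepsilon_{k,N}.$$

*Part 2.* The Hellinger affinity of the two Gaussians is $\prod_i\big(1-\lambda_i^2/(2+\lambda_i)^2\big)^{1/4}$, and it bounds $1-\mathrm{TV}$ from above. Along a subsequence where $\max_i\lambda_i$ stays bounded, the product tends to zero because $\sum_i\lambda_i^2\to\infty$. Along a subsequence where $\max_i\lambda_i\to\infty$, a single factor tends to zero.

*Part 3.* When $s=1$, all entries of $\Lambda$ are $\gtrsim1/N$. Take two disjoint sets of $\lfloor k/2\rfloor$ vertices, and sum the $m\asymp k^r$ observed coordinates within each. The sums have covariance $\gtrsim m^2/N$ and variances $\lesssim m(1+k^r/N)$. Their correlation is therefore $\varrho\gtrsim\min\{1,k^r/N\}$.

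A dissociated law makes the two sums independent. Hence $\mathrm{KL}(P_k\|Q)$ is at least their mutual information, which is $-\frac12\log(1-\varrho^2)\ge\varrho^2/2$. ∎

### D.2 Proof of Theorem 5.2

We may assume $k\ge4$. Choose disjoint sets $I_1,\dots,I_4\subset[k]$ of size $n=\lfloor k/4\rfloor$. Let $y_{ij}\in\{\pm1\}$ be the sign of $Z_{ij}(T)$. Define

$$\Xi_1=\operatorname{avg}\,y_{ij}y_{il},\qquad \Xi_2=\operatorname{avg}\,y_{ij}y_{il}y_{i'j}y_{i'l},$$

where $i\in I_1$, $i'\in I_2$, $j\in I_3$ and $l\in I_4$. For $H\ge1$, consider the event

$$\mathcal E_H=\{\Xi_1\le-Hn^{-3/2},\ \ \Xi_2\le Hn^{-2}\}.$$

**Step 1: every graphon mixture gives $\mathcal E_H$ probability $O(H^{-1/2})$.** By the Aldous–Hoover theorem, the sign array is a mixture of models of the following form. The labels $u_i$ are i.i.d. uniform. Given the labels, the $y_{ij}$ are independent with means $w(u_i,u_j)$, for a symmetric kernel $w$ with $|w|\le1$. It suffices to treat one such model.

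Let $\mathsf W$ be the integral operator of $w$, and let $w_m$ be the kernel of $\mathsf W^m$. Put $\tau=\operatorname{tr}\mathsf W^4=\mathbb E\,\Xi_2$, so that $\|\mathsf W\|^4\le\tau\le1$. Note that $w_4(u,u)=\|\mathsf Ww(u,\cdot)\|^2\le\sqrt\tau$.

Vertex-disjoint summands of $\Xi_2$ are independent. For overlapping summands, the expected product is as follows.

| Shared vertices | Expected product |
|---|---|
| one | $\int w_4(u,u)^2du\le\tau^{3/2}$ |
| two, opposite | $\int w_2^4\le\tau$ |
| two, adjacent | $\operatorname{tr}\mathsf W^6\le\tau$ |
| three | $\tau$ |
| four | $1$ |

Therefore $\operatorname{Var}\Xi_2\lesssim\tau^{3/2}/n+\tau/n^2+n^{-4}$. If $\tau\ge2Hn^{-2}$, Chebyshev's inequality gives $\mathbb P(\mathcal E_H)\le\mathbb P(\Xi_2\le\tau/2)\lesssim H^{-1/2}$.

Now suppose $\tau<2Hn^{-2}$. Given the labels in $I_1$, the mean of $\Xi_1$ is

$$\hat\Xi_1=\operatorname*{avg}_i(\mathsf W1)(u_i)^2\ge0.$$

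Under this conditioning, two summands that share neither $j$ nor $l$ are independent. For other pairs, the expected conditional covariance is at most the expected product, because the conditional means are nonnegative. There are three cases.

- If the centres $i$ differ, the expected product is $\langle1,\mathsf W^41\rangle$ or $\tau$, and so is at most $\tau$.
- If the centre and exactly one leaf agree, it is $\|\mathsf W1\|^2\le\sqrt\tau$.
- If the summands coincide, it is $1$.

Hence

$$\mathbb E(\Xi_1-\hat\Xi_1)^2\lesssim\tau/n+\sqrt\tau/n^2+n^{-3}\lesssim Hn^{-3}.$$

Since $\hat\Xi_1\ge0$, Chebyshev's inequality gives $\mathbb P(\mathcal E_H)\lesssim1/H$.

**Step 2: the repulsive model makes $\mathcal E_H$ likely.** The covariance of $Z(T)/\sqrt T$ is

$$I-\frac M4+\sum_{m\ge2}\frac{(-M/2)^m}{(m+1)!}.$$

The entries of $M^m$ are at most $2^{m-1}/(N-2)$. The entries of the last sum are therefore at most $(e-5/2)/(2(N-2))<1/(8(N-2))$ in absolute value. So adjacent edges have a common correlation $\varrho$ with $-C/N\le\varrho\le-c/N$. Disjoint edges have correlation $O(N^{-2})$, by $M\le2K$ and Lemma B.1.

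Consider $m\le8$ distinct edges, with $m$ even. The expected product of their signs is a smooth function of their correlations near zero. Flipping one coordinate flips the product. Every Taylor monomial must therefore involve each edge an odd number of times, and the expectation is $O(N^{-m/2})$.

For $m=2$, the expectation equals $(2/\pi)\arcsin\varrho_{12}$. For $m=4$, comparison with two independent pairs identifies the leading coefficient, and the expectation is

$$(2/\pi)^2(\varrho_{12}\varrho_{34}+\varrho_{13}\varrho_{24}+\varrho_{14}\varrho_{23})+O(N^{-3}).$$

Grouping pairs of four-cycles by their number of shared edges gives

$$\mathbb E\,\Xi_2^2\lesssim N^{-4}+n^{-2}N^{-3}+n^{-3}N^{-2}+n^{-4}\lesssim n^{-4}.$$

Also, $\mathbb E\,\Xi_1\le-c'/N$ for some $c'>0$. Two summands of $\Xi_1$ are vertex-disjoint, share a vertex but no edge, share one edge, or coincide. These cases contribute, in order,

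$$\operatorname{Var}\Xi_1\lesssim N^{-3}+n^{-1}N^{-2}+n^{-2}N^{-1}+n^{-3}\lesssim n^{-3}.$$

Choose $H=c'n^{3/2}/(2N)$. If $H<1$, the theorem is trivial for $C$ large enough. Otherwise, Chebyshev's inequality gives $P_k(\mathcal E_H)\ge1-O(H^{-2})$. Together with Step 1,

$$\mathrm{TV}(P_k,Q)\ge1-O(H^{-1/2})\ge1-C\,(N^2/k^3)^{1/4}.\qquad∎$$
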